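\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\lc}{\mathcal{LC}^\Omega}
\newcommand{\Pow}{\texttt{Pow}}
\newcommand{\HF}{\mathsf{HF}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\trcl}{\mathrm{trcl}}
\newcommand{\dn}{\mathit{down}}
\newcommand{\up}{\mathit{up}}

\title{Solving Power-Set Inclusions over the Hyperset Universe Is as Hard as Second-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving Power-Set Inclusions over the Hyperset Universe}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The concepts of the description logic $\lc$ of Giordano and Policriti are built by Boolean operations and the power-set alone. We study whether a finite set of $\lc$ inclusions can be satisfied when the domain is a whole universe of sets without atoms. Over the well-founded sets this problem is \textsc{NExpTime}-complete. Over Aczel's hypersets it reaches second-order logic. For every infinite cardinal $\kappa$, solvability over the hypersets of hereditary size less than $\kappa$ is polynomial-time equivalent to the truth of existential second-order sentences in all structures of size less than $\kappa$. One inclusion with one concept name suffices. Hence the problem is $\Pi^0_1$-complete over the rational hypersets and, assuming global choice, equivalent to full second-order validity over all hypersets, where one particular inclusion is solvable exactly if the continuum hypothesis holds. Global choice is itself equivalent to the solvability of another inclusion. Finally, all TBoxes solvable over the rational hypersets have polynomial-time decidable solutions if and only if all total NP search problems can be solved in polynomial time.
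\end{abstract}

\section{Introduction}

In a Description Logic (DL) a concept stands for a collection of objects, and $\top$ stands for the collection of all objects under discussion. When the objects are themselves sets, $\top$ calls for some care. In the words of \emph{Naive Set Theory} \cite{Halmos}:
\begin{quote}
\emph{[...] nothing contains everything, or, more spectacularly, there is no universe.}

\hfill {\sc P. Halmos}
\end{quote}

Giordano and Policriti \cite{GP} extended $\alc$ with a power-set concept $\Pow(C)$ and with possibly circular membership. In their logic $\alc^\Omega$, the concept $\top$ denotes a transitive set which is chosen together with the model. They proved that satisfiability is \textsc{ExpTime}-complete, and that the whole logic can be encoded in its fragment $\lc$, which has neither roles nor individual names.

Since the domain can be chosen, a consistent TBox may silently forbid some sets. Suppose that we are classifying lists whose entries are again lists, and that we call a list \emph{primary} when none of its entries is primary:
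\[
\mathit{Primary}\equiv\Pow(\neg\mathit{Primary}).
\]
For well-founded lists this is an ordinary recursive definition. However, a list $q=\{q\}$ can be neither primary nor non-primary. So a model of the axiom has to leave out some of the circular objects that the logic was designed to admit.

It is then natural to ask whether a TBox has a model whose domain is a \emph{whole universe} of sets. In that case we say that it is \emph{solvable} over the universe. For set theory, this is the problem of solving equations in the Boolean operations and the power-set, with unknown classes. For DLs, it turns out to be the problem of whether a TBox leaves the membership relation unconstrained. We determine its difficulty for the three universes $\HF^0$, $\HF^{1/2}$ and $\HF^1$ described in \cite{GP}, and for larger ones, all taken without atoms:

\begin{center}
\begin{tabular}{l@{\quad}l}
\hline
Domain & Solvability of $\lc$ TBoxes\\
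\hline
$\HF^0$, or all well-founded sets & \textsc{NExpTime}-complete\\
$\HF^{1/2}$, or $\HF^1$ & $\Pi^0_1$-complete\\
hereditarily countable hypersets & $\Pi^1_2$-complete\\
all hypersets (with global choice) & equivalent to second-order validity\\
\hline
\end{tabular}
\end{center}

The last three lower bounds come from one translation (Theorem~\ref{thm:main}), which produces a single inclusion with a single concept name. Thus the power-set concept, with no roles, no counting and no inverse of membership, is enough to state the continuum hypothesis. The same method shows that it can state global choice, and that computing solutions over $\HF^{1/2}$ is as hard as solving all total NP search problems.

Modal formulas are known to simulate second-order logic on suitably \emph{chosen} graphs \cite{Thomason}. The difficulty here is that we cannot choose. A universe contains the intended codes of structures together with all their imperfect imitations, these overlap, and one valuation must satisfy the inclusion at all of them at once. Over the well-founded sets this obstacle cannot be overcome, since the problem is decidable. Circular membership removes it. The parts of a code can point back to the code that owns them, and one two-colouring of the universe exposes all codes whose parts point elsewhere. The remaining codes have no parts in common and can be treated one at a time.

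Section~2 fixes the logics and the universes. Section~3 defines solvability and reduces it to a property of small graphs. Section~4 settles the well-founded case. Section~5 translates second-order logic into $\lc$ in four steps. Section~6 discusses the consequences, Section~7 compares them with earlier work, and Section~8 concludes.

\section{Preliminaries}

\subsection{The description logics $\lc$ and $\alc^u$}

The concepts of $\lc$ are built from concept names, $\top$ and $\bot$ by $\neg$, $\sqcap$, $\sqcup$ and $\Pow$. We omit set difference, which is definable, and we use $\to$ and $\leftrightarrow$ as Boolean abbreviations. We write $\Diamond C$ for $\neg\Pow(\neg C)$. A \emph{TBox} is a finite set of inclusions $C\sqsubseteq D$, and $C\equiv D$ stands for two inclusions.

We interpret concepts on arbitrary directed graphs. A \emph{valuation} $I$ assigns a collection $A^I$ of nodes to each concept name $A$. The Boolean constructs have their usual meaning, and a node belongs to $\Pow(C)^I$ when all its successors belong to $C^I$. A transitive set or class $\Delta$ is regarded as the graph in which the successors of $w$ are the elements of $w$. Then
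\[
\Pow(C)^I=\{w\in\Delta\mid w\subseteq C^I\},
\]
which is the semantics of \cite{GP}. We shall often use the concepts
\[
Z_0=\Pow(\bot),\qquad Z_{i+1}=\Diamond\top\sqcap\Pow(Z_i).
\]
They define the sets $z_0=\emptyset$ and $z_{i+1}=\{z_i\}$.

As an intermediate language we use $\alc^u$, that is, $\alc$ with a universal role $u$. We treat $\forall R.C$ as $\neg\exists R.\neg C$. A \emph{frame} is a non-empty set $W$ with a binary relation for each role name, and $u$ always denotes $W\times W$. Concept names are again interpreted by valuations. We write $R[v]$ for the set of $R$-successors of $v$, and $\dom R$ for $\{v\mid R[v]\neq\emptyset\}$.

\subsection{Universes of hypersets}

A \emph{decoration} of a graph is a function $d$ on its nodes such that $d(w)=\{d(v)\mid v\text{ is a successor of }w\}$. Aczel's anti-foundation axiom AFA states that every set-sized graph has exactly one decoration \cite{Aczel}. It follows that bisimilar nodes have the same decoration.

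We work in ZFC with Foundation replaced by AFA, and without atoms. For statements about proper classes we use the G\"odel--Bernays form of this theory. There we assume \emph{global choice}, namely a bijection between the universe $V$ and the ordinals, except in Proposition~\ref{prop:choice}.

Let $\trcl(x)$ be the least transitive set having $x$ as an element. For an infinite cardinal $\kappa$, let
\[
\U_\kappa=\{x\mid |\trcl(x)|<\kappa\},
\]
and let $\U_\infty=V$. \emph{Throughout, $\kappa$ is an infinite cardinal or $\infty$}, and every set has size less than $\infty$.

The set $\U_\omega$ is the universe $\HF^{1/2}$ of rational hypersets. Its well-founded part is $\HF^0$. The larger universe $\HF^1$ consists of the $x$ such that every element of $\trcl(x)$ is finite. These three universes, and $\U_\kappa$ for $\kappa\ne\infty$, are transitive sets. They are therefore admissible domains in the sense of \cite{GP}.

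A \emph{$\Sigma^1_1$ sentence} has the form $\exists Q_1\ldots\exists Q_m\,\varphi$, where $m\geq0$, the $Q_i$ are relation variables, and $\varphi$ is a relational first-order sentence with equality. It is \emph{valid below $\kappa$} if it holds in every non-empty structure of size less than $\kappa$.

\section{Interpreting $\lc$ over a universe}

\begin{definition}
A \emph{solution} of a TBox $\T$ over a graph is a valuation $I$ such that $C^I\subseteq D^I$ for all $C\sqsubseteq D$ in $\T$. If there is one, $\T$ is \emph{solvable} over the graph.
\end{definition}

\begin{example}
Over $\HF^{1/2}$, the axiom $X\equiv\Pow(X)$ is solved both by $\HF^0$ and by $\HF^{1/2}$. The axiom $X\equiv\Pow(\neg X)$ from Section~1 has exactly one solution over $\HF^0$ and none over $\HF^{1/2}$.
\end{example}

\begin{lemma}[Pull-back]\label{lem:pull}
Let $d$ be the decoration of a graph $G$, and let $\Delta$ be a transitive class including the range of $d$. If $I$ solves $\T$ over $\Delta$, then $A^J=d^{-1}(A^I)$ defines a solution $J$ of $\T$ over $G$.
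\end{lemma}
\begin{proof}
The function $d$ maps the successors of $w$ onto the elements of $d(w)$. By induction, $C^J=d^{-1}(C^I)$ for every concept $C$. \qed
\end{proof}

Fix $\T$, and let $\mathit{cl}(\T)$ be the set of its subconcepts. A \emph{type} is a subset of $\mathit{cl}(\T)$ that respects the Boolean constructs and, for each $C\sqsubseteq D$ in $\T$, contains $D$ if it contains $C$. A type $t$ \emph{fits} a set $B$ of types if, for every $\Pow(C)\in\mathit{cl}(\T)$,
\[
\Pow(C)\in t\quad\text{if and only if}\quad C\in s\text{ for all }s\in B.
\]
A \emph{typing} of a graph gives each node a type which fits the set of types of its successors. A solution yields a typing, by recording the subconcepts true at each node. Conversely, a typing $\tau$ yields the solution $A^I=\{w\mid A\in\tau(w)\}$, as one checks by induction on subconcepts.

\begin{definition}
Let $S$ be a set of types. An \emph{$S$-graph} is a graph with a label $b(w)\subseteq S$ at each node $w$. It is \emph{typable} if there is a map $\tau$ from its nodes to $S$ such that each $\tau(w)$ fits
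\[
b(w)\cup\{\tau(v)\mid v\text{ is a successor of }w\}.
\]
The set $S$ is \emph{$\kappa$-stable} if every $S$-graph of size less than $\kappa$ is typable.
\end{definition}

The label $b(w)$ describes the elements of $w$ that lie outside the graph and already have a type. The next proposition shows that solutions over small domains, even if mutually incompatible, guarantee a solution over the universe.

\begin{proposition}[Locality]\label{prop:local}
The following are equivalent:
\begin{enumerate}
\item $\T$ is solvable over $\U_\kappa$;
\item $\T$ is solvable over every transitive set of size less than $\kappa$;
\item $\T$ is solvable over every graph of size less than $\kappa$;
\item some set of types is $\kappa$-stable.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1\Rightarrow2)$ Such a set is included in $\U_\kappa$, and we restrict the solution to it.

$(2\Rightarrow3)$ Apply Lemma~\ref{lem:pull} to the range of the decoration.

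$(3\Rightarrow4)$ Suppose that for every set $S$ of types there is an untypable $S$-graph $G_S$ of size less than $\kappa$. Let $H_0$ be the empty graph. To obtain $H_{i+1}$ from $H_i$, add a fresh copy of $G_S$ for every $S$ and every function $\gamma$ from $S$ to the nodes of $H_i$. In this copy, give each node $w$ additional arcs to the nodes $\gamma(s)$, for $s\in b(w)$. Old nodes receive no new successors. As there are finitely many types, each $H_i$ has size less than $\kappa$.

Let $n$ be the number of types, and let $\tau$ be a typing of $H_{n+1}$. The sets $S_i$ of types taken on $H_i$ increase with $i$, so $S_i=S_{i+1}$ for some $i\leq n$. Call this set $S$, and choose $\gamma:S\to H_i$ with $\tau(\gamma(s))=s$ for all $s\in S$. The restriction of $\tau$ to the corresponding copy of $G_S$ in $H_{i+1}$ shows that $G_S$ is typable, a contradiction.

$(4\Rightarrow1)$ Let $S$ be $\kappa$-stable. Enumerate $\U_\kappa$ as $x_0,x_1,\ldots,x_\alpha,\ldots$, and let $\Delta_\alpha=\bigcup_{\beta<\alpha}\trcl(x_\beta)$. We build an increasing chain of typings of the sets $\Delta_\alpha$ with values in $S$, taking unions at limits. Given the typing of $\Delta_\alpha$, label each $w\in\Delta_{\alpha+1}\setminus\Delta_\alpha$ with the types of the elements of $w\cap\Delta_\alpha$. This gives an $S$-graph of size less than $\kappa$, which is typable. Since $\Delta_\alpha$ is transitive, the two maps together form a typing of $\Delta_{\alpha+1}$. The union of the chain is a typing of $\U_\kappa$. For $\kappa=\infty$, global choice provides the enumeration and the choices. \qed
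\end{proof}

\section{Solvability over the well-founded sets}

In the absence of circularity, types can be assigned to one set at a time. The two propositions of this section use neither AFA nor global choice.

\begin{proposition}\label{prop:wf}
The following are equivalent:
\begin{enumerate}
\item $\T$ is solvable over $\HF^0$;
\item there is a set $S$ of types such that every $B\subseteq S$ is fitted by some $t_B\in S$;
\item $\T$ is solvable over the class of all well-founded sets;
\item $\T$ is solvable over every well-founded transitive set.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (1), and let $S$ be the range of a typing of $\HF^0$. Given $B\subseteq S$, pick one set of each type in $B$. These sets form an element of $\HF^0$ whose type fits $B$. This proves (2). Given (2), define a typing by $\in$-recursion, letting $\tau(w)=t_B$ for $B=\{\tau(v)\mid v\in w\}$. This proves (3). Restriction gives (4), and (1) is a special case of (4). \qed
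\end{proof}

\begin{proposition}\label{prop:nexp}
Solvability of $\lc$ TBoxes over $\HF^0$ is \textsc{NExpTime}-complete.
\end{proposition}
\begin{proof}
For the upper bound, guess $S$. Whether a type fits $B$ depends only on $\bigcap B$, where $\bigcap\emptyset=\mathit{cl}(\T)$. There are at most $2^{|\mathit{cl}(\T)|}$ such intersections, and they are found by closing $\{\mathit{cl}(\T)\}$ under intersection with elements of $S$. So condition (2) of Proposition~\ref{prop:wf} can be checked in exponential time.

For the lower bound, we use the \textsc{NExpTime}-complete problem of 3-colouring a graph on $\{0,1\}^n$ whose edges are given by a Boolean circuit with $2n$ inputs, $n\geq1$ \cite{PY}. Identify the vertices with the subsets of $\{z_0,\ldots,z_{n-1}\}$. They are the instances of $\mathit{Vx}=\Pow(Z_0\sqcup\dots\sqcup Z_{n-1})$, and $\Diamond Z_i$ reads their $i$th bit. For $j=1,2$ let
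\begin{align*}
\langle j\rangle C&=\Diamond(\Diamond Z_{n+j}\sqcap\Diamond(\mathit{Vx}\sqcap C)),\\
\mathit{Pair}&=\bigsqcap_{j=1,2}\ \bigsqcap_{i<n}\big(\langle j\rangle\Diamond Z_i\leftrightarrow\neg\langle j\rangle\neg\Diamond Z_i\big).
\end{align*}
Call a vertex $v$ a \emph{$j$th component} of $w$ if some element of $w$ contains both $v$ and $z_{n+j}$. Then $\langle j\rangle C$ says that some $j$th component is in $C$, and $\mathit{Pair}$ says that there is exactly one $j$th component for each $j$. Every pair $(v,v')$ of vertices is the pair of components of $\{\{v,z_{n+1}\},\{v',z_{n+2}\}\}$, because $z_{n+1}$ and $z_{n+2}$ are not vertices.

The TBox has a concept name for each gate, defined by the evident equivalence, with the concepts $\langle j\rangle\Diamond Z_i$ as inputs. Let $\mathit{Edge}$ be the name of the output gate. Add $\mathit{Vx}\sqsubseteq A_1\sqcup A_2\sqcup A_3$ and, for $c=1,2,3$,
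\[
\mathit{Pair}\sqcap\mathit{Edge}\sqcap\langle1\rangle A_c\sqcap\langle2\rangle A_c\sqsubseteq\bot.
\]
The gate definitions have exactly one solution. The other inclusions say that $A_1,A_2,A_3$ cover the vertices and that none of them contains both ends of an edge. \qed
\end{proof}

\begin{remark}
Circles of bounded size, and self-membership in particular, do no harm. Fix $k\geq1$, and let $\Delta$ consist of the rational hypersets $x$ such that all strongly connected components of $\trcl(x)$ have at most $k$ elements. Then $\T$ is solvable over $\Delta$ if and only if, for some $S$, all $S$-graphs with at most $k$ nodes are typable.

Indeed, given such an $S$, we type each component after those below it. Conversely, let $S$ be the range of a typing of $\Delta$. Given an $S$-graph with at most $k$ nodes, replace its labels by arcs to elements of $\Delta$ of the required types, adjoin their transitive closures, and decorate. At most $k$ sets arise outside these closures, so all values lie in $\Delta$, and the typing pulls back.

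Labels matter only through their intersections, so the condition can be checked in nondeterministic exponential time. The lower bound above applies unchanged. Hence solvability over $\Delta$ is also \textsc{NExpTime}-complete.
\end{remark}

\section{Translation of second-order logic into $\lc$}

We say that a valuation on a frame \emph{attains} a concept if it gives the concept a non-empty extension. It \emph{enforces} the concept if the extension is the whole frame. A concept is \emph{$\kappa$-attainable} (\emph{$\kappa$-enforceable}) if every frame of size less than $\kappa$ has a valuation that attains (enforces) it.

We first translate a $\Sigma^1_1$ sentence into $\alc^u$. We then eliminate all concept names but one, next the universal role, and finally all other roles. Each step has a completeness part, which concerns all frames, and a soundness part, which concerns only the intended ones.

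\subsection{Translating $\Sigma^1_1$ sentences into $\alc^u$}

Let $\Phi=\exists Q_1\ldots\exists Q_m\,\varphi$ have vocabulary $P_1,\ldots,P_l$. Let $\varphi$ be built by $\neg$, $\wedge$ and $\exists$ from atoms in the variables $x_1,\ldots,x_k$. By increasing $k$ and repeating the last argument of atoms, we may assume that all $P_i$ and $Q_i$ have arity exactly $k$. This does not affect validity below $\kappa$.

Consider the following formulas $\eta(\bar x,\bar x')$:
\begin{itemize}
\item for $i\leq k$, $\eta_i$ is $\bigwedge_{j\neq i}x'_j=x_j$;
\item for a relational atom $\alpha$ of $\varphi$ with arguments $x_{i_1},\ldots,x_{i_k}$, $\eta_\alpha$ is $\bigwedge_j x'_j=x_{i_j}$;
\item for an equality atom $\alpha$ of $\varphi$, $\eta_\alpha$ is $\alpha$.
\end{itemize}
We use a role $R_\eta$ for each of them, and further roles $L,M,P_1,\ldots,P_l,\pi_1,\ldots,\pi_k$.

\begin{definition}
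A frame with domain $W$ is a \emph{cube} if each $\pi_i$ is a function from $W$ to $\dom M$, the map $\pi=(\pi_1,\ldots,\pi_k)$ is a bijection from $W$ to $(\dom M)^k$, and each $R_\eta$ equals $\{(w,w')\mid\eta(\pi(w),\pi(w'))\}$. The cube \emph{carries} the structure on $\dom M$ in which $P_i$ denotes the $\pi$-image of $\dom P_i$.
\end{definition}

Regard $Q_1,\ldots,Q_m$ as concept names. The translation $\psi^\sharp$ of a subformula $\psi$ of $\varphi$ commutes with the Boolean connectives, and
\[
(\exists x_i\,\psi)^\sharp=\exists R_{\eta_i}.\psi^\sharp,\qquad
\alpha^\sharp=\begin{cases}
\exists R_{\eta_\alpha}.\exists P_i.\top&\text{if $\alpha$ is a $P_i$-atom,}\\
\exists R_{\eta_\alpha}.Q_i&\text{if $\alpha$ is a $Q_i$-atom,}\\
\exists R_{\eta_\alpha}.\top&\text{if $\alpha$ is an equality.}
\end{cases}
\]
Take a valuation on a cube, and interpret each relation variable $Q_i$ by the $\pi$-image of the extension of the name $Q_i$. By induction on $\psi$,
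\begin{equation}\label{eq:cube}
w\text{ is in }\psi^\sharp\quad\text{iff}\quad\pi(w)\text{ satisfies $\psi$ in the carried structure.}
\end{equation}

Next we allow a valuation to show that a frame is \emph{not} a cube. Write $\pi(w,\bar a)$ for $\bigwedge_i\pi_i(w,a_i)$. A frame is a cube exactly if it satisfies the universal closure of the conjunction $\beta(w,w',\bar a,\bar a')$ of the following formulas, for all $i$ and $\eta$:
\begin{gather*}
\exists z\,\pi_i(w,z),\qquad \pi_i(w,a_i)\to\exists z\,M(a_i,z),\qquad \pi_i(w,a_i)\wedge\pi_i(w,a'_i)\to a_i=a'_i,\\
\pi(w,\bar a)\wedge\pi(w',\bar a)\to w=w',\qquad \textstyle\big(\bigwedge_j\exists z\,M(a_j,z)\big)\to\exists z\,\pi(z,\bar a),\\
\pi(w,\bar a)\wedge\pi(w',\bar a')\to(R_\eta(w,w')\leftrightarrow\eta(\bar a,\bar a')).
\end{gather*}
For each of the $2k+2$ free variables $y$ of $\beta$, take a new concept name $Y_y$ and let $N_y=Y_y\sqcap\forall L.\neg Y_y$. The concept $\beta^\sharp$ is obtained from $\beta$ by the replacements
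\begin{align*}
y=y'&\ \mapsto\ \exists u.(N_y\sqcap N_{y'}),&
R(y,y')&\ \mapsto\ \exists u.(N_y\sqcap\exists R.N_{y'}),\\
\exists z\,R(y,z)&\ \mapsto\ \exists u.(N_y\sqcap\exists R.\top),&
\exists z\,\pi(z,\bar a)&\ \mapsto\ \exists u.\textstyle\bigsqcap_i\exists\pi_i.N_{a_i}.
\end{align*}
If every $N_y$ denotes a singleton, then $\beta^\sharp$ denotes $W$ when $\beta$ holds of the elements so named, and $\emptyset$ otherwise. Finally, let
\[
D_\Phi=(\exists u.Y_w\sqcap\neg\exists u.N_w)\ \sqcup\ \big(\neg\beta^\sharp\sqcap\textstyle\bigsqcap_y\exists u.N_y\big)\ \sqcup\ \varphi^\sharp.
\]

A \emph{standard cube} of a structure $\mathfrak A$ with domain $A$ is defined as follows. Its domain is $A^k$, and $\pi_i(\bar a)=(a_i,\ldots,a_i)$. The role $M$ is the identity on the constant tuples, $P_i$ is the identity on $P_i^{\mathfrak A}$, and the $R_\eta$ are as a cube requires. The role $L$ relates each tuple to all smaller ones in some well-ordering of $A^k$. This cube carries a copy of $\mathfrak A$.

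\begin{proposition}[Completeness and soundness of the translation into $\alc^u$]\label{prop:one}
\begin{enumerate}
\item If $\Phi$ is valid below $\kappa$, then $D_\Phi$ is $\kappa$-attainable.
\item If a valuation attains $D_\Phi$ on a standard cube of $\mathfrak A$, then the extensions of $Q_1,\ldots,Q_m$ satisfy $\varphi$ in $\mathfrak A$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take a frame of size less than $\kappa$. If $(v,v)\in L$ for some $v$, interpret $Y_w$ as $\{v\}$. Then $N_w$ is empty and the first disjunct is attained. So let $L$ be irreflexive. If the frame is not a cube, choose values of the variables $y$ that falsify $\beta$, and interpret each $Y_y$ as the corresponding singleton. Then $N_y$ denotes the same singleton, and the second disjunct is attained. If the frame is a cube, the carried structure satisfies $\Phi$. By (\ref{eq:cube}), the third disjunct can then be attained.

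(2) In a standard cube, $N_y$ is empty if $Y_y$ is empty, and otherwise contains just the least element of $Y_y$. So the first disjunct is empty. The second is empty too, because $\beta$ holds of all elements. Hence $\varphi^\sharp$ is attained, and (\ref{eq:cube}) applies. \qed
\end{proof}

\subsection{Encoding all concept names by one}

Let $D$ be an $\alc^u$ concept with concept names $A_1,\ldots,A_n$, where $n\geq1$. We store the value of $A_i$ at $v$ in a separate element, which $v$ reaches by a new role $f_i$ and which returns to $v$ by a new role $g_i$. Let $X$ be a concept name, and put
\begin{align*}
\mathit{Old}&=\exists f_1.\top,\\
\mathit{Cell}_i&=\exists g_i.\top\sqcap\textstyle\bigsqcap_{j\neq i}\forall g_j.\bot,\\
\mathit{Ok}&=\exists u.\mathit{Old}\sqcap\forall u.\big(\mathit{Old}\to\textstyle\bigsqcap_i(\exists f_i.\top\sqcap\forall f_i.\mathit{Cell}_i)\big),\\
\mathit{Stray}&=\mathit{Old}\sqcap X\sqcap\textstyle\bigsqcup_i\exists f_i.\exists g_i.\neg X.
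\end{align*}
Let the translation $C^r$ commute with the Boolean constructs, with $A_i^r=\exists f_i.X$ and $(\exists R.C)^r=\exists R.(\mathit{Old}\sqcap C^r)$, also for $R=u$. Define
\[
D^\circ=\neg\mathit{Ok}\sqcup\mathit{Stray}\sqcup(\mathit{Old}\sqcap D^r).
\]
For a frame $\F$ with domain $W$, let $\F^\circ$ be obtained by adding new elements $(v,i)$, for $v\in W$ and $1\le i\leq n$, with an $f_i$-arc from $v$ to $(v,i)$ and a $g_i$-arc back.

\begin{proposition}[Completeness and soundness of the encoding of names]\label{prop:two}
\begin{enumerate}
\item If $D$ is $\kappa$-attainable, so is $D^\circ$.
\item If $X$ attains $D^\circ$ on $\F^\circ$, then $A_i=\{v\mid(v,i)\in X\}$ attains $D$ on $\F$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take a frame of size less than $\kappa$. The concept $\mathit{Ok}$ contains no concept name, and we may assume that it holds everywhere. Suppose that there are $v$ in $\mathit{Old}$, $s\in f_i[v]$ and $v'\in g_i[s]$ with $v'\neq v$. Then $X=\{v\}$ attains $\mathit{Stray}$.

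Otherwise, for all $v$ in $\mathit{Old}$ and $s\in f_i[v]$, we have $g_i[s]=\{v\}$ and $g_j[s]=\emptyset$ for $j\neq i$. So $s$ determines both $v$ and $i$. The sets $f_i[v]$, for $v$ in $\mathit{Old}$, are therefore non-empty and pairwise disjoint. Choose a valuation attaining $D$ on the restriction of the frame to $\mathit{Old}$, and let $X$ be the union of the sets $f_i[v]$ with $v\in A_i$. By induction, $C^r$ agrees on $\mathit{Old}$ with the extension of $C$ in the restriction. Hence $\mathit{Old}\sqcap D^r$ is attained.

(2) In $\F^\circ$ the concept $\mathit{Old}$ denotes $W$, $\mathit{Ok}$ holds everywhere, and $\mathit{Stray}$ is empty. So $D^r$ holds at some element of $W$, and the same induction applies. \qed
\end{proof}

\subsection{Replacing the universal role by circularity}\label{sec:hub}

This is the central step. So far a valuation could use the whole frame to satisfy a concept at one element. Now it must satisfy a concept at every element, and without the universal role. We need a variant of the three-set lemma \cite{Katetov}. A set \emph{separates} two elements if it contains exactly one of them.

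\begin{lemma}\label{lem:colour}
Let $\nu$ be a partial function from a set $H$ to itself, without fixed points. There is $X\subseteq H$ which separates each $h\in\dom\nu$ from $\nu(h)$ or from $\nu(\nu(h))$.
\end{lemma}
\begin{proof}
Consider the arcs $(h,\nu(h))$. Their directed cycles are pairwise disjoint. Delete one arc from each. No element has two outgoing arcs, so any cycle of remaining arcs, with directions ignored, would in fact be directed. The remaining arcs thus form a forest. Let $X$ be one side of a bipartition of this forest.

If $X$ does not separate $h$ from $\nu(h)$, then $(h,\nu(h))$ was deleted. The next arc of its cycle is a different arc, since $\nu(h)\neq h$, and was kept. So $X$ separates $\nu(h)$, and hence $h$, from $\nu(\nu(h))$. \qed
\end{proof}

Let $D$ be an $\alc^u$ concept with the single concept name $X$ and role names $R_1,\ldots,R_p$. Take new roles $\dn$ and $\up$. A \emph{hub} is an element with a $\dn$-successor. The \emph{territory} of an element $h$ is the set
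\[
\mathit{Ter}(h)=\dn[h]\ \cup\ \bigcup\{R_j[v]\mid v\in\dn[h],\ 1\le j\leq p\}.
\]
We write $h\leadsto h'$ if $h'\in\up[v]$ for some $v\in\mathit{Ter}(h)$. The corresponding existential restrictions are
\[
\langle\mathit{Ter}\rangle C=\exists\dn.\big(C\sqcup\textstyle\bigsqcup_j\exists R_j.C\big),\qquad
\langle\leadsto\rangle C=\langle\mathit{Ter}\rangle\exists\up.C.
\]
Put
\begin{align*}
\mathit{Hub}&=\exists\dn.\top,\\
\mathit{Good}&=\mathit{Hub}\sqcap\neg\langle\mathit{Ter}\rangle\neg(\neg\mathit{Hub}\sqcap\exists\up.\top\sqcap\forall\up.\mathit{Hub}),\\
\mathit{Change}&=\textstyle\bigsqcup_{i=1,2}\big((X\sqcap\langle\leadsto\rangle^i\neg X)\sqcup(\neg X\sqcap\langle\leadsto\rangle^iX)\big),\\
\mathit{Leak}&=(\forall\dn.\neg X)\sqcap\langle\mathit{Ter}\rangle X.
\end{align*}
Let $C^\flat$ result from $C$ by replacing every $\exists u.$ with $\exists\up.\exists\dn.$, and define the $\alc$ concept
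\[
D^\bullet=\neg\mathit{Good}\sqcup\mathit{Change}\sqcup\mathit{Leak}\sqcup\exists\dn.D^\flat.
\]
For a frame $\F$ with domain $W$, let $\F^\bullet$ be obtained by adding one element $h$, with $\dn=\{h\}\times W$ and $\up=W\times\{h\}$.

\begin{proposition}[Completeness and soundness of the elimination of $u$]\label{prop:three}
\begin{enumerate}
\item If $D$ is $\kappa$-attainable, then $D^\bullet$ is $\kappa$-enforceable.
\item If $X$ enforces $D^\bullet$ on $\F^\bullet$, then $X\cap W$ attains $D$ on $\F$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take a frame of size less than $\kappa$. The extension of $\mathit{Good}$ does not depend on $X$, and only its elements need attention. Call such an element $h$ \emph{open} if $h\leadsto h'$ for some $h'\neq h$, and \emph{closed} otherwise.

We first define $X$ on the hubs. For each open $h$ choose $\nu(h)\neq h$ with $h\leadsto\nu(h)$. As $h$ is in $\mathit{Good}$, $\nu(h)$ is a hub. Apply Lemma~\ref{lem:colour} to the set of hubs. Every open $h$ then belongs to $\mathit{Change}$, however $X$ is defined on the other elements.

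Now let $h$ be closed. Every $v\in\mathit{Ter}(h)$ is a non-hub with $\up[v]=\{h\}$. So the territories of closed elements contain no hubs and are pairwise disjoint, and we may define $X$ on each of them independently.
\begin{itemize}
\item Suppose that $\mathit{Ter}(h)\neq\dn[h]$. Let $X\cap\mathit{Ter}(h)=\mathit{Ter}(h)\setminus\dn[h]$. Then $h$ belongs to $\mathit{Leak}$.
\item Suppose that $\mathit{Ter}(h)=\dn[h]$. This set is non-empty and closed under $R_j$-successors for all $j$. Choose $X$ on it so as to attain $D$ in the restriction of the frame to $\dn[h]$. From each of its elements, an $\up$-step followed by a $\dn$-step reaches exactly $\dn[h]$. Hence, by induction on subconcepts $C$ of $D$, the extension of $C^\flat$ agrees on $\dn[h]$ with that of $C$ in the restriction. So $h$ belongs to $\exists\dn.D^\flat$.
\end{itemize}
Leave all remaining elements out of $X$. The resulting valuation enforces $D^\bullet$.

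(2) The new element $h$ is in $\mathit{Good}$. It is not in $\mathit{Change}$, since $h\leadsto h'$ only for $h'=h$. It is not in $\mathit{Leak}$, since $\mathit{Ter}(h)=\dn[h]=W$. So some element of $W$ is in $D^\flat$ and, by the induction just used, it is in $D$ on $\F$. \qed
\end{proof}

\subsection{Encoding roles by membership}

The last step follows the encoding of roles in \cite{DMP,GP}, where an arc is represented by an intermediate set. There the intermediate sets are marked by new set variables or concept names. We mark them by the fixed concepts $\Diamond Z_j$, so that a valuation cannot alter the roles.

Let $D$ be an $\alc$ concept with the single concept name $X$ and roles $R_1,\ldots,R_p$, where $p\geq1$. Let $\mathit{Pt}=\Diamond Z_0\sqcap\Diamond Z_1$. The encoding $C^E$ commutes with the Boolean constructs, and
\[
X^E=X,\qquad(\exists R_j.C)^E=\Diamond(\Diamond Z_j\sqcap\Diamond(\mathit{Pt}\sqcap C^E)).
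\]
Define the $\lc$ concept $D^*=\mathit{Pt}\to D^E$.

For a frame $\F$ with domain $W$, the nodes of the graph $\F^*$ are the elements of $W$, new nodes $(j,v,v')$ for $(v,v')\in R_j$, and new nodes $c_0,\ldots,c_p$. The arcs lead
\begin{itemize}
\item from $c_{i+1}$ to $c_i$;
\item from each $v\in W$ to $c_0$, to $c_1$, and to all nodes of the form $(j,v,v')$;
\item from $(j,v,v')$ to $c_j$ and to $v'$.
\end{itemize}

\begin{proposition}[Completeness and soundness of the encoding of roles]\label{prop:four}
\begin{enumerate}
\item If $D$ is $\kappa$-enforceable, then $\top\sqsubseteq D^*$ is solvable over every graph of size less than $\kappa$.
\item If $X$ solves $\top\sqsubseteq D^*$ over $\F^*$, then $X\cap W$ enforces $D$ on $\F$.
\end{enumerate}
\end{proposition}
\begin{proof}
A graph in which $\mathit{Pt}$ is non-empty determines a frame on $\mathit{Pt}$: put $(v,v')$ in $R_j$ if some node in $\Diamond Z_j$ is a successor of $v$ and a predecessor of $v'$. By induction, $C^E$ agrees on $\mathit{Pt}$ with the extension of $C$ in this frame. This gives (1), since any valuation is a solution when $\mathit{Pt}$ is empty.

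For (2) it suffices to see that $\F^*$ determines $\F$. Every node other than the $c_i$ has at least two successors. By induction on $i\leq p$, it follows that $Z_i$ denotes $\{c_i\}$. So $\mathit{Pt}$ denotes $W$. A path of length two from $v\in W$ to $v'\in W$ passes through some node $(i,v,v')$, and this node is in $\Diamond Z_j$ exactly if $i=j$. \qed
\end{proof}

We can now put the four steps together.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item From a $\Sigma^1_1$ sentence $\Phi$ one can compute in polynomial time an $\lc$ concept $C_\Phi$ with one concept name such that, for every $\kappa$,
\[
\top\sqsubseteq C_\Phi\text{ is solvable over }\U_\kappa\quad\text{if and only if}\quad\Phi\text{ is valid below }\kappa.
\]
\item From an $\lc$ TBox $\T$ one can compute in polynomial time a $\Sigma^1_1$ sentence which, for every $\kappa$, is valid below $\kappa$ if and only if $\T$ is solvable over $\U_\kappa$.
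\end{enumerate}
For $\kappa=\infty$ global choice is assumed. It is not needed if solvability over $\U_\infty$ is replaced by solvability over every transitive set.
\end{theorem}
\begin{proof}
(1) Let $C_\Phi=((D_\Phi^\circ)^\bullet)^*$. Each of the four steps takes polynomial time. If $\Phi$ is valid below $\kappa$, then by the first parts of Propositions~\ref{prop:one}--\ref{prop:four} the inclusion is solvable over every graph of size less than $\kappa$. By Proposition~\ref{prop:local}, it is solvable over $\U_\kappa$.

Conversely, suppose that it is solvable over $\U_\kappa$. Let $\mathfrak A$ have size less than $\kappa$, let $\F$ be a standard cube of $\mathfrak A$, and let $G(\mathfrak A)=((\F^\circ)^\bullet)^*$. This graph has size less than $\kappa$, so there is a solution $X$ over it. Number the concept names of $D_\Phi$ so that $Q_i$ is the $i$th. By the second parts of the four propositions, applied in reverse order, the relations
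\begin{equation}\label{eq:read}
Q_i=\{\bar a\in A^k\mid(\bar a,i)\in X\}
\end{equation}
satisfy $\varphi$ in $\mathfrak A$.

(2) The standard translation expresses by a first-order sentence that unary predicates $A_1,\ldots,A_n$ solve $\T$ over a graph. Quantify the $A_i$ existentially and apply Proposition~\ref{prop:local}.

Global choice was used only in the implication $(4\Rightarrow1)$ of Proposition~\ref{prop:local}. Its conditions (2) and (3) are equivalent without it. \qed
\end{proof}

The inclusion $\top\sqsubseteq C$ has the same solutions as $X\equiv(X\leftrightarrow C)$. So the theorem applies equally to the question whether a single cyclic definition has a fixed point.

\section{Discussion}

We begin with the classification announced in Section~1.

\begin{corollary}\label{cor:degrees}
Solvability of $\lc$ TBoxes is
\begin{enumerate}
\item $\Pi^0_1$-complete over $\HF^{1/2}$ and over $\HF^1$;
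\item $\Pi^1_2$-complete over $\U_{\omega_1}$;
\item many-one equivalent to validity in full second-order logic over $V$, assuming global choice.
\end{enumerate}
The lower bounds hold for one inclusion with one concept name.
\end{corollary}
\begin{proof}
For the universes $\U_\kappa$, the upper bounds follow from Theorem~\ref{thm:main}(2). For the lower bounds we apply Theorem~\ref{thm:main}(1).

(1) Validity of first-order sentences in all finite structures is $\Pi^0_1$-complete \cite{Trakhtenbrot}. This settles $\HF^{1/2}$. We show that the same TBoxes are solvable over $\HF^1$.

A solution over $\HF^1$ restricts to $\HF^{1/2}$. Conversely, let $\T$ be solvable over all finite graphs, and let $r$ be the nesting depth of $\Pow$ in $\T$. That the inclusions hold at $w\in\HF^1$ is a propositional condition on the values of the concept names at the finitely many nodes within $r$ steps of $w$. Finitely many such conditions are satisfied by a solution over the finite subgraph induced on the nodes involved. Propositional compactness gives a solution over $\HF^1$.

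(2) Let $\mathit{Nat}$ be the usual universal second-order description of the natural numbers, with addition and multiplication as relations. A sentence $\forall P\,\exists Q\,\psi$ of second-order arithmetic, with $\psi$ arithmetical, is true exactly if $\mathit{Nat}\to\exists Q\,\psi$ holds in all countable structures. The latter sentence can be put in $\Sigma^1_1$ form.

(3) We recall the classical reduction to $\Sigma^1_1$ validity \cite{Hintikka,Vaananen}. Let $\sigma$ be a relational second-order sentence. Add a unary symbol $\mathit{Ind}$ and, for each arity $j$ of a relation variable of $\sigma$, a $(j+1)$-ary symbol $\mathit{App}_j$. Let the universal second-order sentence $\mathit{Full}$ say that $\mathit{Ind}$ is non-empty and that every $j$-ary relation on it is $\{\bar a\in\mathit{Ind}^j\mid\mathit{App}_j(c,\bar a)\}$ for some $c$. Obtain a first-order sentence $\sigma'$ from $\sigma$ by restricting individual quantifiers to $\mathit{Ind}$ and replacing relation variables by their codes $c$. Then $\mathit{Full}\to\sigma'$ can be put in $\Sigma^1_1$ form, and it is valid exactly if $\sigma$ is. \qed
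\end{proof}

The contrast between the two kinds of universe can be stated without classes, in the language of the theory $\Omega$. Let $C^S(x,y)$ be the set-theoretic translation \cite[Section~5.2]{GP} of a concept $C$ with the single name $X$. It is the term obtained by reading $\top$ as $x$, $X$ as $y$, complement as difference from $x$, and $\Pow$ as the true power-set. For transitive $x$, induction shows that $C^S(x,y)\cap x$ is the extension of $C$ over $x$ when $X$ denotes $y\cap x$. So the sentence
\begin{equation}\label{eq:omega}
\forall x\,\exists y\,\big(x\subseteq\mathit{Pow}(x)\ \to\ x\subseteq C^S(x,y)\big)
\end{equation}
says that $\top\sqsubseteq C$ is solvable over every transitive set.

\begin{corollary}
ZFC proves or refutes every sentence of the form (\ref{eq:omega}). When Foundation is replaced by AFA, one of these sentences is provably equivalent to the continuum hypothesis. With global choice, so is the solvability of the corresponding inclusion over $V$.
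\end{corollary}
\begin{proof}
By Proposition~\ref{prop:wf}, ZFC proves (\ref{eq:omega}) equivalent to a decidable condition on finite sets of types. For the other claims, let the second-order sentence $\sigma$ say: if the structure is a complete ordered field, then each of its subsets is countable or equinumerous with it. This sentence is valid exactly if the continuum hypothesis holds. Apply Theorem~\ref{thm:main} to $\mathit{Full}\to\sigma'$. \qed
\end{proof}

The theorem also bears on $\alc$ with its ordinary semantics. Call a TBox \emph{safe} for a signature $\Sigma$ if every interpretation of $\Sigma$ can be expanded, on the same domain, to a model of the TBox. This is model-theoretic $\Sigma$-inseparability from the empty TBox \cite{KLWW}.

\begin{corollary}\label{cor:safe}
Safety of $\alc$ TBoxes is many-one equivalent to second-order validity. Over finite interpretations it is $\Pi^0_1$-complete. Both statements already hold for one definition $X\equiv C$ using only the concept name $X$ and one role $e$, with $\Sigma=\{e\}$.
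\end{corollary}
\begin{proof}
Safety is the validity of a $\Sigma^1_1$ sentence, which gives the upper bounds. For the lower bounds, read $\Pow(C)$ as $\forall e.C$. Safety for $\{e\}$ is then condition (3) of Proposition~\ref{prop:local}, with $\kappa=\infty$ or $\kappa=\omega$, and the reductions above apply. \qed
\end{proof}

The assumption of global choice in Proposition~\ref{prop:local} cannot be weakened.

\begin{proposition}\label{prop:choice}
Work in G\"odel--Bernays set theory with AFA in place of Foundation and with choice for sets only. There is an $\lc$ inclusion with one concept name which is solvable over every transitive set, and which is solvable over $V$ if and only if global choice holds.
\end{proposition}
\begin{proof}
Take roles $\mathit{in}$, $\mathit{out}$ and $P$. Let $N=(\forall\mathit{in}.X)\sqcap(\forall\mathit{out}.\neg X)$ and
\[
D=\big(X\sqcap\forall u.(X\to\exists\mathit{in}.X)\big)\sqcup(\exists\mathit{in}.N\sqcap\exists\mathit{out}.N)\sqcup(\forall u.\forall P.\bot)\sqcup(N\sqcap\exists P.\top).
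\]
We show that $D$ can be attained on every frame. Let $K$ be the set of $v$ with $\mathit{in}[v]\cap\mathit{out}[v]\neq\emptyset$. If $v\notin K$, then $X=\mathit{in}[v]$ puts $v$ in $N$.
\begin{itemize}
\item If $K$ is non-empty and each of its elements has an $\mathit{in}$-successor in $K$, then $X=K$ attains the first disjunct.
\item If some $v\in K$ has no $\mathit{in}$-successor in $K$, take $v'\in\mathit{in}[v]\cap\mathit{out}[v]$. Then $X=\mathit{in}[v']$ puts $v$ in the second disjunct.
\item If $K$ is empty, then either $P$ is empty and the third disjunct holds, or $X=\mathit{in}[v]$ with $v\in\dom P$ attains the fourth.
\end{itemize}
By Propositions~\ref{prop:three} and~\ref{prop:four}, $\top\sqsubseteq(D^\bullet)^*$ is solvable over every set-sized graph. Under global choice it is therefore solvable over $V$.

Conversely, fix a solution over $V$. For a non-empty well-founded set $a$, let $\F_a$ be the frame on $\trcl(a)$ in which $\mathit{in}$ is $\ni$, $\mathit{out}$ is its complement, and $P$ is the identity on $a$. Pull the solution back to $(\F_a^\bullet)^*$ and restrict it to $\trcl(a)$. This defines, without any choice, a set $X_a$ that attains $D$ on $\F_a$.

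Under this valuation an element is in $N$ only if it equals $X_a$. So the second disjunct is empty. The first is empty by well-foundedness, and the third because $a\neq\emptyset$. The fourth then gives $X_a\in a$. Thus $a\mapsto X_a$ is a choice function on all non-empty well-founded sets, and it yields in the usual way an enumeration of the well-founded sets by the ordinals. By choice for sets, every hyperset decorates a node of some graph on an ordinal, and such a pointed graph is a well-founded set. Taking the first one for each hyperset enumerates $V$. \qed
\end{proof}

Finally, one may want to compute a solution that is known to exist. Call a solution $I$ over $\HF^{1/2}$ \emph{feasible} if, for each concept name $A$, one can decide in polynomial time whether the decoration of a given node of a finite graph belongs to $A^I$. Over $\HF^0$, the recursion in Proposition~\ref{prop:wf} always provides solutions with the corresponding property. Recall that TFNP is the class of search problems in which every input has an answer of polynomial length and answers can be checked in polynomial time \cite{MP}. It contains integer factoring.

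\begin{proposition}
Every $\lc$ TBox that is solvable over $\HF^{1/2}$ has a feasible solution if and only if every problem in TFNP can be solved in polynomial time.
\end{proposition}
\begin{proof}
($\Rightarrow$) Take a problem in TFNP, and a machine that guesses an answer and checks it. The proof of Fagin's theorem \cite{Fagin} gives a $\Sigma^1_1$ sentence $\Phi$ about ordered structures representing strings, whose witnesses $Q_i$ describe accepting computations of this machine. An answer can be read from the witnesses in polynomial time. Modify $\Phi$ so that it holds trivially if the order is not linear or if there is only one element. Inputs of length less than two are handled by a table.

Then $\Phi$ is valid below $\omega$, so $\top\sqsubseteq C_\Phi$ has a feasible solution. Given an input, build the structure $\mathfrak A$ representing it and the graph $G(\mathfrak A)$, ordering tuples lexicographically. As $\Phi$ is fixed, this takes polynomial time. Query the solution at the nodes $(\bar a,i)$. By Lemma~\ref{lem:pull} and (\ref{eq:read}) we obtain witnesses for $\Phi$, and hence an answer.

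($\Leftarrow$) We first order $\HF^{1/2}$ by partition refinement. Under $\preceq_0$ all sets are equivalent. The total preorder $\preceq_{i+1}$ keeps the strict comparisons of $\preceq_i$, and it breaks ties by comparing lexicographically the finite sets of $\preceq_i$-classes of elements. The same recursion can be run in polynomial time on the nodes of a finite graph, where it compares their decorations. On $n$ nodes it stabilises within $n$ rounds, and its equivalence is then a bisimulation. So it identifies exactly the nodes with equal decorations. The limit is thus a linear order on $\HF^{1/2}$ which can be computed in polynomial time from any graph presenting the sets.

Now let $\T$ be solvable, and fix an $\omega$-stable set $S$. Typing a given finite $S$-graph is a problem in TFNP, so fix a deterministic polynomial-time algorithm for it. Type each strongly connected component of $\HF^{1/2}$ after the finitely many components below it: regard it as an $S$-graph, list its nodes in the order just defined, and run the algorithm. This defines one typing of $\HF^{1/2}$. Given a finite graph and a node, we merge nodes with equal decorations and repeat the procedure on the components reachable from that node. This finds the type of its decoration in polynomial time. \qed
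\end{proof}

\section{Related work}

The language $\lc$, its set-theoretic translation and the use of hyperset universes for DLs are due to Giordano and Policriti \cite{GP}. They build on the reading of necessity as power-set by D'Agostino, Montanari and Policriti \cite{DMP}. Their \textsc{ExpTime} bound concerns the existence of \emph{some} suitable domain and is not affected by our results. The undecidability of metamodelling proved by Motik \cite{Motik} has a different cause, namely the use of the logical vocabulary as data.

Computable set theory studies equations whose unknowns are sets. For well-founded sets, Cantone, Ferro and Schwartz \cite{CFS} proved decidability in the presence of the power-set. Cantone and Ursino \cite{CU} recently proved \textsc{NExpTime}-completeness for the Boolean operations with Cartesian product. Their lower bound, like that of Proposition~\ref{prop:nexp}, exploits the presence of all pairs of exponentially many addresses. For unknown classes, Aczel \cite{Aczel} showed that set-continuous operators, which are monotone, have least and greatest fixed points. Theorem~\ref{thm:main} measures what happens when complement is admitted.

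The closest results concern modal frames and ontology modules. Thomason \cite{Thomason} reduced second-order logic to modal consequence on frames. Proposition~\ref{prop:one} is a version of his idea, using tuples as worlds as in \cite{Venema} and definable singletons as in \cite{GG}. Lutz, Walther and Wolter \cite{LWW} proved that model-theoretic conservative extensions are undecidable in $\alc$. Konev et al.\ \cite{KLWW} proved undecidability for inseparability from the empty TBox. Corollary~\ref{cor:safe} gives the exact degree of the latter problem, and shows that it is reached when a single unary predicate over a single given relation is all that may be chosen. This restriction is what allows the result to be transferred to membership.

Hubs are a form of the spy points of Blackburn and Seligman \cite{BS}. Wolter and Zakharyaschev \cite{WZ} proved unification undecidable for the modal logic K with the universal modality, and for bimodal K with nominals. From them we take the strategy of letting the valuation exhibit a defect of the frame, and the two-step substitute for the universal modality. They anchor it by a nominal, where we use Lemma~\ref{lem:colour}. Stable sets of types are analogous to the extension properties used in unification theory \cite{Ghilardi}.

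Pawlowski \cite{Pawlowski} has recently shown that unification is undecidable for K itself. Unification asks for a solution \emph{definable by concepts} and is recursively enumerable, whereas none of the problems in Corollary~\ref{cor:degrees} is. Our proofs do not use that result. We have not compared the two constructions, and we claim no priority for dispensing with the universal modality as such.

\section{Conclusions}

When $\top$ denotes a whole universe, the strength of the power-set concept depends on whether membership may be circular. Over the well-founded sets, solvability of $\lc$ TBoxes is decidable, and solutions are given by a finite-state recursion. Over the hypersets it matches the validity of existential second-order sentences at every infinite cardinal. Single inclusions express the continuum hypothesis and global choice, and computing solutions over the rational hypersets amounts to total NP search.

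We have not settled two neighbouring questions. The first concerns definitions $X\equiv C$ in which every occurrence of $X$ in $C$ lies under $\Pow$. They always have exactly one solution over the well-founded sets. Our translation does not produce definitions of this form, and we do not know whether their solvability over hypersets is decidable. The second is whether the theorem of \cite{CFS}, where the unknowns are sets rather than classes, extends to hypersets.

\end{document}
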